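# How Much Agreement Do Differentially-Private Protocols Need to Yield Oblivious Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Khurana, Mironov, Pandey and Sahai [ICALP 2016] built oblivious transfer (OT) from any optimally accurate differentially private protocol for XOR whose two outputs agree with overwhelming probability. We determine how far this agreement requirement can be weakened.

Fix a constant ε > 0 and put d = tanh(ε/2). Suppose that each output is correct with probability at least (1+μ)/2, and that the outputs differ with probability at most q ≤ (1−d²)/2, where μ and q are constants.

- At optimal accuracy, semi-honest OT follows whenever q < (1−d²)/2. At q = (1−d²)/2, no cryptography is needed.
- For reductions that run the protocol and read only its outputs, the threshold for OT is μ = d² + Θ(min{q, d√q}). Our lower bound is an explicit private channel from which not even key agreement can be obtained, with any number of calls.

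Statistically private protocols reach only d² + Θ(dq). For q = d and small ε, statistical privacy is therefore impossible beyond μ = Θ(ε²), whereas these reductions need μ = Θ(ε^{3/2}). An oracle version of the lower bound covers constructions that use the protocol's algorithms in any way, provided that they make o(√n) calls, where n is the length of the protocol's coins.

**Keywords and phrases** Oblivious Transfer, Distributed Differential Privacy, Output Agreement, Less Noisy Channels

## 1 Introduction

Differential privacy limits what a computation can reveal about any one record, and so it also limits accuracy. A trusted server that releases the XOR of two private bits with privacy parameter ε can be correct with probability at most $e^\epsilon/(1+e^\epsilon)$. This is the *optimal accuracy*.

In the distributed setting, the two bits belong to parties who distrust each other, and each party's whole view must protect the other's bit. If the parties must produce a common output, statistically private protocols fall short of optimal accuracy [4]. Oblivious transfer closes this gap, and Goyal, Khurana, Mironov, Pandey and Sahai [3] proved that it is necessary for doing so. Haitner, Mazor, Shaltiel and Silbak [5] later showed that an advantage of $C\epsilon^2$ over guessing, for a large constant $C$, already yields OT.

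Both theorems assume that the outputs agree, either always or with overwhelming probability. A footnote in [3] points out that the assumption cannot simply be deleted. Each party can publish a noisy copy of its bit and then combine the other's noisy bit with its own true bit. Both outputs are optimally accurate, but they often differ. This leaves a quantitative question:

> *How often may the two outputs differ before an accurate private protocol stops yielding oblivious transfer?*

For common outputs, the threshold of [5] matches the limit of statistical privacy up to a constant factor. One might expect the same at every level of disagreement. We show that for reductions of the kind used in [3, 5], the two can be polynomially far apart.

### 1.1 Our Contribution

Write $\lambda=e^\epsilon$, $d=\frac{\lambda-1}{\lambda+1}$ and $q_\epsilon=\frac{1-d^2}{2}$. In a *$(\mu,q)$-protocol* for XOR, on every input, each output is correct with probability at least $(1+\mu)/2$ and the outputs differ with probability at most $q$. Optimal accuracy means $\mu=d$. All three parameters are constants, and $0\le q\le q_\epsilon$. With statistical privacy, the best advantage is
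$$\mu_{\rm stat}=d^2+\frac{2dq}{1+d}$$
(Proposition 4).

A *channel reduction* runs the given protocol as a subroutine, on inputs of its choice, and reads only the outputs. It must be secure whatever else the subroutine leaks, as long as the subroutine is ε-differentially private. The reductions of [3, 5] have this form. Our main result limits all such reductions.

▶ **Informal Theorem 1.** *For every ε > 0 and $q\le q_\epsilon$, no channel reduction obtains OT, or even key agreement, from ε-private $(\mu,q)$-protocols with $\mu\le d^2+\frac1{5000}\min\{q,d\sqrt q\}$. This holds for any number of calls and rounds.*

A version of this barrier holds when the construction can also read transcripts, choose coins and rewind.

▶ **Informal Theorem 2.** *For the same parameters and every large $n$, there is a random choice of oracle with the following properties. It supports a $(\mu,q)$-protocol with $n$-bit coins that is ε-private, up to negligible error, against $2^{o(n)}$ queries. Every key agreement that makes $o(\sqrt n)$ calls to the algorithms of this protocol is broken with $2^{o(n)}$ queries.*

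The first bound is tight up to the constant in front of the minimum.

▶ **Informal Theorem 3.** *A channel reduction obtains semi-honest OT from any computationally ε-private $(\mu,q)$-protocol with $\mu>d^2+2\min\{q,d\sqrt q\}$. At optimal accuracy, it does so for every $q<q_\epsilon$.*

The overwhelming agreement in [3] can thus be lowered to any constant above $\frac{\lambda^2+1}{(\lambda+1)^2}$, and no further. For small ε, channel reductions retain the $O(\epsilon^2)$ threshold of [5] exactly when $q=O(\epsilon^2)$.

### 1.2 Related Work

The closest positive results are those of [3] and [5]. The latter also handles inverse-polynomial parameters, which we do not consider. Haitner et al. [6] obtain OT from private inner-product protocols. Khurana, Maji and Sahai [9] show that key agreement does not give optimally accurate private protocols in a black-box way. Our lower bound concerns the opposite implication. The statistical limit at $q=0$ is from [4], and Kairouz, Oh and Viswanath [8] prove that randomized response is optimal in considerable generality. We include a short derivation of the formula that we need.

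Haitner, Nissim, Omri, Shaltiel and Silbak [7] derive infinitely-often key agreement from advantage $\Omega(\epsilon^2)$ by an argument that is non-black-box in the adversary. They remark that it tolerates disagreement of order ε. Informal Theorem 1 shows that no channel reduction can do this. Our lower bounds do not exclude non-black-box implications.

Our lower bound uses a principle from information theory. No key can be distilled if the eavesdropper's observation is *less noisy* [10] than some variable that makes the parties independent. This follows from a bound of Gohari and Anantharam [2]. Pauwels, Gisin and Renner [13] recently used it to prove that bipartite bound information exists. We work with the quadratic form of the less-noisy order, for which see Makur and Polyanskiy [11]. What we add is a family of examples that is differentially private against both parties and has the optimal order of accuracy, together with the oracle extension.

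Our positive result combines XORing of samples with the repetition step of Maurer [12], as used in [5]. It also uses a standard regularity argument [14] and Wullschleger's amplification theorem [15].

### 1.3 Technical Overview

Consider a protocol in which the parties usually output a common coin. With probability about $q$, they instead exchange noisy copies of their inputs, with correlation $\beta$, and each outputs its own estimate. The advantage is about $q\beta$. Privacy forces $\beta\le d$, which explains the term $dq$ in $\mu_{\rm stat}$.

Now take $\beta\approx d/\sqrt q$. The advantage rises to about $d\sqrt q$, and privacy fails. However, the average information revealed about an input is only about $q\beta^2\approx d^2$. A legal leak of correlation $d$, present in every execution, reveals as much.

We therefore build two channels with identical output laws. The first is private. The second is not, but the parties are independent given its leak, so it cannot support key agreement. We show that the first leak is at least as useful as the second for estimating anything in mean square, under every prior. This comparison survives any number of adaptive calls. Hence the private channel cannot support key agreement either.

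The main difficulty is the phrase "under every prior". Public discussion can make an arbitrary subset of outcomes very unlikely, so comparing average information is not enough. We handle this by making each non-private observation consistent with all sixteen input-output tuples. We also add to the private channel several strong leaks that reveal nothing about either input to the other party.

## 2 Preliminaries

**Notation.** Inputs and outputs of XOR lie in $\{\pm1\}$, so the target is $xy$. Alice has input $x$ and output $a$, and Bob has input $y$ and output $b$. Let $\Omega=\{\pm1\}^4$, with elements $\omega=(x,y,a,b)$, and let $\langle f\rangle$ be the uniform average of $f$ over $\Omega$. For $K\in\{0,1\}$, put
$$\mathrm{mmse}(K\mid V)=\mathbb E\big[(K-\mathbb E[K\mid V])^2\big].$$
The least error probability in guessing $K$ from $V$ lies between $\mathrm{mmse}(K\mid V)$ and twice that quantity. The security parameter is $k$, and all corrupt parties are semi-honest.

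### 2.1 Noisy Channels

We use the following special case of Wullschleger's theorem on weak binary symmetric channels. See also [3, Corollary 1] and [5, Section 2.2].

▶ **Theorem 1** ([15]). *There is a constant $c_0>0$ with the following property. Suppose that an efficient protocol gives each party a uniform bit, and that the two bits differ with probability in $[0.1,0.15]$. Suppose that, for large $k$, polynomial-size circuits have advantage at most $c_0$ in distinguishing either party's view given equal bits from its view given unequal bits. Then semi-honest OT exists. The reduction uses only the output bits, and it also applies in the statistical setting.*

### 2.2 Differential Privacy

▶ **Definition 2.** An efficient protocol is *ε-IND-CDP* if, for all $x,y$ and every polynomial-size distinguisher $D$,
$$\Pr[D(\mathsf{view}^A(x,y))=1]\le\lambda\Pr[D(\mathsf{view}^A(x,-y))=1]+\mathsf{negl}(k),$$
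and likewise for Bob's view when $x$ is flipped. A protocol is *ε-DP* if this holds for all distinguishers with no additive term.

▶ **Definition 3.** A *channel* is a finite family $L=(C_\ell)$ of nonzero, nonnegative functions on $\Omega$, called *cells*, such that $\sum_{a,b,\ell}C_\ell(x,y,a,b)=4$ for all $x,y$. On inputs $x,y$, it samples $(a,b,\ell)$ with probability $C_\ell(\omega)/4$. Alice receives $a$ and Bob receives $b$. The *leak* $\ell$ is given to every adversary, whether a corrupt party or an eavesdropper, but honest code does not read it. The *output law* is $p=\sum_\ell C_\ell$.

The channel is *ε-DP* if, in each cell, flipping $y$ changes $\sum_bC_\ell$ by a factor of at most $\lambda$, and flipping $x$ changes $\sum_aC_\ell$ by a factor of at most $\lambda$. It is a *product channel* if each cell is a function of $(x,a)$ times a function of $(y,b)$.

We define $(\mu,q)$-channels as we did protocols. Formally, a channel reduction must give a statistically secure protocol for every ε-DP $(\mu,q)$-channel. An ordinary protocol defines a product channel whose leak is its transcript.

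▶ **Proposition 4.** *For $0\le q\le q_\epsilon$, the largest advantage of an ε-DP protocol with disagreement at most $q$ is $\mu_{\rm stat}=d^2+2dq/(1+d)$.*

**Proof.** Let the parties publish noisy inputs $\tilde x,\tilde y$, each correct with probability $(1+d)/2$. If both output $\tilde x\tilde y$, they achieve $(\mu,q)=(d^2,0)$. If they output $x\tilde y$ and $\tilde xy$, they achieve $(d,q_\epsilon)$. Publicly choosing the second rule with probability $q/q_\epsilon$ gives $\mu_{\rm stat}$.

Conversely, take uniform inputs and condition on a transcript. Then $(x,a)$ and $(y,b)$ are independent, and privacy gives $|\mathbb Ex|,|\mathbb Ey|\le d$. Put $s=\max\{|\mathbb Ea|,d\}$ and $s'=\max\{|\mathbb Eb|,d\}$.

For all signs $\sigma,\tau$ we have $\sigma xa+\tau a\le1+\sigma\tau x$. Together with $|\mathbb E[xa]|\le1$, this gives $|\mathbb E[xa]|\le1+d-s$. Similarly, $|\mathbb E[yb]|\le1+d-s'$. Therefore
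$$\tfrac12\mathbb E[xya+xyb]\le d^2+\tfrac d2(2-s-s'),\qquad 2\Pr[a\ne b]\ge1-ss'\ge\tfrac{1+d}2(2-s-s').$$
Combine the two inequalities and average over transcripts. ◀

## 3 Accurate Private Channels Need Not Yield Key Agreement

An OT protocol has *error δ* if three conditions hold. The receiver's output is wrong with probability at most δ. The sender's views under the two choices are δ-close. The receiver guesses a uniform unchosen bit with probability at most $1/2+\delta$.

▶ **Theorem 5.** *For every ε > 0 and $0\le q\le q_\epsilon$, there is an ε-DP $(\mu,q)$-channel $L$ with*
$$\mu\ge d^2+\tfrac1{5000}\min\{q,d\sqrt q\}$$
*such that the following holds for every protocol that uses public discussion and any finite number of calls to $L$.*

1. *If the parties output bits that differ with probability at most δ, then an eavesdropper guesses Alice's bit with error at most 2δ.*
2. *The protocol is not an OT with error less than 1/8.*

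**Proof.** For functions $u:\Omega\to(0,\infty)$ and $\varphi:\Omega\to\mathbb R$, define
$$Q(C)=\frac{\langle C\varphi\rangle^2}{\langle Cu\rangle},\qquad Q(L)=\sum_\ell Q(C_\ell).$$
Note that $Q(cC)=cQ(C)$ for $c>0$. Say that $L$ *dominates* $T$ if they have the same output law and $Q(L)\ge Q(T)$ for all $u,\varphi$. Call $L$ *inert* if it dominates a product channel. Every product channel is inert. So is every mixture of inert channels in which the leak names the chosen component.

We first show that inert channels satisfy items 1 and 2, and then we construct them.

▶ **Claim 6.** *Let $L$ dominate $T$, with output law $p$. Let $V,K,\omega_1,\dots,\omega_N$ be jointly distributed, with $K\in\{0,1\}$ and $p(\omega_i)>0$. Given these variables, independently draw leaks $\ell_i$ of $L$ and $t_i$ of $T$ from their conditional laws given $\omega_i$. Then*
$$\mathrm{mmse}(K\mid V,\ell_1,\dots,\ell_N)\le\mathrm{mmse}(K\mid V,t_1,\dots,t_N).$$

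**Proof.** We replace $t_i$ by $\ell_i$, one index at a time. Condition on a value of $(V,\ell_{<i},t_{>i})$. Put $u(\omega)=\Pr[\omega_i=\omega]/p(\omega)$ and $\varphi(\omega)=\Pr[\omega_i=\omega,K=1]/p(\omega)$, with both equal to zero where $p=0$.

Given $\omega_i$ and $K$, the leak $\ell_i$ equals $\ell$ with probability $C_\ell(\omega_i)/p(\omega_i)$. Hence
$$\mathrm{mmse}(K\mid\ell_i)=\mathbb EK-16\,Q(L),\qquad \mathrm{mmse}(K\mid t_i)=\mathbb EK-16\,Q(T),$$
where cells of probability zero contribute nothing. Domination applies to $u+\eta$ for every $\eta>0$. Since $0\le\varphi\le u$, letting $\eta\to0$ gives $Q(L)\ge Q(T)$ for $u$ itself. ◀

▶ **Claim 7.** *Every inert channel satisfies items 1 and 2.*

**Proof.** Let $L$ dominate the product channel $T$, and pad the protocol to a fixed number of calls. The honest execution has the same law under both channels. Under $T$, the probability of an execution factors into a term for Alice and a term for Bob. Their views are therefore independent given the transcript and all leaks.

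If their output bits have conditional means $s,s'$, then they differ with conditional probability
$$s(1-s)+s'(1-s')+(s-s')^2\ge s(1-s).$$
So the mmse of Alice's bit is at most δ under $T$. By Claim 6, the same holds under $L$. This proves item 1.

For item 2, run an OT of error δ on uniform messages $m_0,m_1$. When the choice is 0, item 1 gives an eavesdropper who guesses $m_0$ with probability at least $1-2\delta$. The sender can run this eavesdropper and check its guess. It therefore succeeds with probability at least $1-3\delta$ when the choice is 1. The receiver can also run it, so $1-3\delta\le1/2+\delta$. ◀

▶ **Claim 8.** *If $0<\kappa\le1/10$ and $d\le\sqrt\kappa/100$, then there is an inert ε-DP $(\mu,\kappa/2)$-channel with $\mu=d\sqrt\kappa/49$.*

**Proof.** The output law will be
$$p=1+\gamma\,ab+\mu\,xy(a+b),\qquad\gamma=1-\kappa.$$
On each input, it gives $\mathbb E[xya]=\mathbb E[xyb]=\mu$ and $\Pr[a\ne b]=\kappa/2$.

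For $z=\pm1$, let $A_z=(1+za)(1+zb)$. Averaging over $z$ turns $A_z$ into $1+ab$, and turns $zA_z$ into $a+b$. We use two sets of monomials:
$$\mathcal S=\{x,\ y,\ xy\},\qquad\mathcal N=\{xa,\ yb,\ xab,\ yab,\ xyab\}.$$

**The private channel.** Put $W=\gamma+\kappa/4$ and $\nu=\mu/W$. Then $W\ge0.925$ and $\nu\le d/100$. With $z,\sigma$ ranging over signs, the cells of $L$ are
$$\begin{aligned}
&\tfrac W{12}\,A_z\,(1+\nu z\,xy+0.99\,d\,\sigma\chi)&&(\chi\in\mathcal S),\\
&\tfrac\kappa{20}\,(1+\sigma\chi)&&(\chi\in\mathcal N),\\
&\tfrac\kappa4\,(1-ab).
\end{aligned}$$
They sum to $W(1+ab)+\mu xy(a+b)+\frac\kappa2+\frac\kappa4(1-ab)=p$.

In a cell of the first kind, the inputs appear only in a factor that lies in $[1-d,1+d]$, and $(1+d)/(1-d)=\lambda$. In every other cell, the sum over $b$ does not depend on $y$, and the sum over $a$ does not depend on $x$. Thus $L$ is ε-DP.

**The product channel.** Put $\alpha=1/7$ and $\beta=d/(7\sqrt\kappa)\le1/700$, so that $\kappa\alpha\beta=\mu$. For signs $\sigma,\tau$, let
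$$P_{\sigma\tau}=(1+\sigma\alpha\,xa+\tau\beta\,x)\,(1+\sigma\beta\,y+\tau\alpha\,yb).$$
With $P=1+\alpha\beta\,xy(a+b)$, expanding gives
$$P_{\sigma\tau}=P+\sigma(\alpha\,xa+\beta\,y)+\tau(\alpha\,yb+\beta\,x)+\sigma\tau(\alpha^2xyab+\beta^2xy).\tag{1}$$
The cells of $T$ are $\frac\gamma2A_z$ and $\frac\kappa4P_{\sigma\tau}$. They are products, and they sum to $\gamma(1+ab)+\kappa P=p$.

**Setting up the comparison.** Fix $u>0$ and $\varphi$. Replacing $\varphi$ by $\varphi-cu$ adds $-2c\langle p\varphi\rangle+c^2\langle pu\rangle$ to both $Q(L)$ and $Q(T)$. We may therefore assume that $\langle P\varphi\rangle=0$. Define
$$\hat\varphi(\chi)=\langle\chi\varphi\rangle,\qquad G_\chi=\hat\varphi(\chi)+\hat\varphi(\chi ab),$$
$$B=\frac\gamma2\sum_zQ(A_z),\qquad R=\frac1{\langle u\rangle}\Big(\kappa\sum_{\chi\in\mathcal N}\hat\varphi(\chi)^2+d^2\sum_{\chi\in\mathcal S}G_\chi^2\Big).$$
We will prove that
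$$Q(T)\le B+R/10\le Q(L).\tag{2}$$

**The upper bound on $Q(T)$.** Pointwise, $P_{\sigma\tau}\ge(1-\alpha-\beta)^2\ge0.73$. Hence $\langle P_{\sigma\tau}u\rangle\ge0.73\langle u\rangle$. By (1), the average of $\langle P_{\sigma\tau}\varphi\rangle^2$ over $\sigma,\tau$ equals
$$\begin{aligned}
&\big(\alpha\hat\varphi(xa)-\beta\hat\varphi(yab)+\beta G_y\big)^2+\big(\alpha\hat\varphi(yb)-\beta\hat\varphi(xab)+\beta G_x\big)^2\\
&\quad+\big((\alpha^2-\beta^2)\hat\varphi(xyab)+\beta^2G_{xy}\big)^2.
\end{aligned}$$
Since $\beta\le\alpha\le1$, this is at most $3\alpha^2\sum_{\mathcal N}\hat\varphi(\chi)^2+3\beta^2\sum_{\mathcal S}G_\chi^2$. Now $\kappa\alpha^2=\kappa/49$ and $\kappa\beta^2=d^2/49$, so
$$Q(T)-B\le\frac{3R}{0.73\cdot49}\le\frac R{10}.$$

**The lower bound on $Q(L)$.** For $\chi\in\mathcal N$, Cauchy–Schwarz gives
$$\sum_\sigma Q(1+\sigma\chi)\ge\frac{\big(\sum_\sigma|\langle(1+\sigma\chi)\varphi\rangle|\big)^2}{2\langle u\rangle}\ge\frac{2\hat\varphi(\chi)^2}{\langle u\rangle}.$$
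The cells of the second kind thus contribute at least
$$\frac\kappa{10\langle u\rangle}\sum_{\chi\in\mathcal N}\hat\varphi(\chi)^2.\tag{3}$$

For the cells of the first kind, fix $z$ and put
$$u_z=\langle A_zu\rangle,\qquad r=\langle A_z\varphi\rangle/u_z,\qquad\psi=\varphi-ru,$$
$$M=Q(A_z)=r^2u_z,\qquad\Psi=\frac1{u_z}\sum_{\chi\in\mathcal S}\langle A_z\chi\psi\rangle^2.$$
Let $C=A_z(1+\nu z\,xy+0.99d\sigma\chi)$, and let $\mathbb E$ denote the average over $\sigma$ and $\chi\in\mathcal S$. Since $\langle A_z\psi\rangle=0$, we have
$$\langle C\psi\rangle=\nu z\langle A_zxy\,\psi\rangle+0.99d\sigma\langle A_z\chi\psi\rangle.$$
Also $\langle Cu\rangle\le(1+d)u_z$ and $\mathbb E\langle Cu\rangle\ge(1-\nu)u_z$. Substituting these facts into the identity
$$Q(C)=r^2\langle Cu\rangle+2r\langle C\psi\rangle+\frac{\langle C\psi\rangle^2}{\langle Cu\rangle}$$
gives
$$\mathbb E\,Q(C)\ge(1-\nu)M-2\nu\sqrt{M\Psi}+\frac{(0.99d)^2}{3(1+d)}\Psi.$$
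Multiply by $W$, and use $W\nu=\mu$, $W\ge0.925$ and $d\le0.004$:
$$W\,\mathbb E\,Q(C)-\gamma M\ge\Big(\frac\kappa4-\mu\Big)M-2\mu\sqrt{M\Psi}+0.3\,d^2\Psi.$$
The choice of $\mu$ gives $2\mu\sqrt{M\Psi}\le(\kappa M+d^2\Psi)/49$ and $\mu\le\kappa/4900$. Hence
$$W\,\mathbb E\,Q(C)-\gamma M\ge\frac{\kappa M}5+\frac{d^2\Psi}4.\tag{4}$$

Next, $|\langle A_z\chi\varphi\rangle|\le|\langle A_z\chi\psi\rangle|+|r|u_z$. The inequality $(s+t)^2\le\frac54s^2+5t^2$ yields
$$\frac1{u_z}\sum_{\chi\in\mathcal S}\langle A_z\chi\varphi\rangle^2\le\frac54\Psi+15M.$$
As $3d^2\le\kappa/5$, the right side of (4) is at least $\frac{d^2}{5u_z}\sum_{\mathcal S}\langle A_z\chi\varphi\rangle^2$.

Finally, average over $z$. The average of $\langle A_z\chi\varphi\rangle$ is $G_\chi$, and the average of $u_z$ is $\langle(1+ab)u\rangle\le2\langle u\rangle$. By Cauchy–Schwarz, the cells of the first kind contribute at least
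$$B+\frac{d^2}{10\langle u\rangle}\sum_{\chi\in\mathcal S}G_\chi^2.$$
Adding (3) and discarding the last cell proves (2). ◀

**Choosing the parameters.** It remains to give an inert ε-DP channel for each $d$ and $q$.

If $d\ge1/400$ or $q\ge1/20$, use the protocol of Proposition 4. Its advantage exceeds $d^2$ by at least $dq\ge\min\{q,d\sqrt q\}/400$.

Otherwise, put $\kappa_0=10^4d^2\le1/10$. If $2q\ge\kappa_0$, apply Claim 8 with $\kappa=2q$. The advantage is $d\sqrt{2q}/49\ge d^2+d\sqrt q/100$.

If $2q<\kappa_0$, note that Claim 8 with $\kappa=\kappa_0$ gives advantage at least $2d^2$. Use that channel with probability $2q/\kappa_0$, and the $(d^2,0)$-protocol otherwise. The disagreement is $q$, and the advantage is at least $d^2+q/5000$.

Claim 7 now gives the theorem. ◀

## 4 Oracle Access with Few Calls Does Not Help

We now implement the channel by stateless oracles, which a construction may query in any way. We need the following theorem of Barak and Mahmoody [1, Theorem 1.2 and Section 4.2]. Suppose that two parties each make at most $m$ queries to an oracle with independent entries, and agree with probability at least $\rho$. Then, for $0<\delta<\rho$, an eavesdropper making $O(m^2/\delta^2)$ queries finds Bob's output with probability at least $\rho-\delta$.

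Let $L$ be the channel of Theorem 5, and let $n\ge10$. Choose random functions $F,G:\{0,1\}^n\to\{0,1\}^{3n}$. For each pair $(i,j)$ of $3n$-bit strings, independently sample $(\omega_{ij},\ell_{ij})$ from $L$ with uniform inputs. The oracle $\mathcal O$ consists of $F$, $G$ and
$$\mathcal O_A(r,j)=(x,a)_{F(r),j},\qquad\mathcal O_B(i,s)=(y,b)_{i,G(s)}.$$
Adversaries also have free access to the whole table $(\ell_{ij})$. This table is not part of the protocol's algorithms.

On inputs $X,Y$, protocol $\pi^{\mathcal O}$ runs as follows.

1. The parties choose $r,s\in\{0,1\}^n$ and exchange $i=F(r)$ and $j=G(s)$.
2. They obtain $(x,a)=\mathcal O_A(r,j)$ and $(y,b)=\mathcal O_B(i,s)$.
3. They exchange $Xx$ and $Yy$, and output $a(Xx)(Yy)$ and $b(Xx)(Yy)$.

▶ **Theorem 9.** *With all probabilities taken also over the oracle, $\pi^{\mathcal O}$ is a $(\mu,q)$-protocol, and the following hold.*

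1. *Every distinguisher making $N$ queries to $\mathcal O$ obeys the ε-privacy inequalities with additive error $(1+\lambda)(N+1)2^{-n}$.*
2. *Suppose that, in some protocol, each party makes at most $m$ queries to $\mathcal O$ and the output bits agree with probability at least 0.99. Then an eavesdropper making $2^{O(m^2)}$ queries to $\mathcal O$ guesses Bob's bit with probability at least 0.95.*

**Proof.** Alice is correct exactly when $a=xy$, and Bob exactly when $b=xy$. This gives the accuracy and agreement.

**Privacy.** Consider Alice's view; Bob's is symmetric. Sample $G'$, $s$ and $j$ independently, and obtain $G$ by resetting $G'(s)$ to $j$. In a modified experiment, answer the distinguisher's queries using $G'$. The experiments coincide until it queries $G(s)$ or $\mathcal O_B(\cdot,s)$. In the modified experiment, $s$ is independent of its view, so this has probability at most $N2^{-n}$.

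Except with probability $2^{-2n}$, the string $j$ lies outside the image of $G'$. No answer then involves $(y,b)_{ij}$. Given everything accessible other than Bob's last message, $y_{ij}$ has its conditional law given $(x_{ij},a_{ij},\ell_{ij})$. Its odds therefore lie in $[1/\lambda,\lambda]$. The input $Y$ enters only through the message $Yy_{ij}$, so on this event the privacy inequality holds exactly. Returning to the real experiment proves item 1.

**The attack.** Let $L$ dominate the product channel $T$. In Section 3, $T$ has at most ten cells. For the analysis, draw a leak $t_{ij}$ of $T$ given each $\omega_{ij}$. Given $t_{ij}$, the pairs $(x,a)_{ij}$ and $(y,b)_{ij}$ are independent.

Define an oracle $H$ with independent entries $F(r)$, $G(s)$, $t_{ij}$, $\rho_A(r,j)$ and $\rho_B(i,s)$. Here $\rho_A(r,j)$ is a list that contains, for each possible leak $t$, an independent sample of $(x,a)$ given $t$. Define $\rho_B$ similarly. Answer $\mathcal O_A(r,j)$ with position $t_{F(r),j}$ of $\rho_A(r,j)$, and answer $\mathcal O_B$ likewise.

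When $F$ and $G$ are injective, this reproduces the joint law of $\mathcal O$ and $(t_{ij})$. Injectivity fails with probability at most $2^{-n}$. Each query to $\mathcal O$ costs at most three queries to $H$. By [1], some eavesdropper makes $M=O(m^2)$ queries to $H$ and errs with probability at most $0.02+2^{-n}$.

A query to $\rho_A(r,j)$ can be simulated by reading $F(r)$, $t_{F(r),j}$ and $\mathcal O_A(r,j)$, and sampling the unused positions of the list. The same holds for $\rho_B$. In the real experiment, we thus obtain an eavesdropper $E$ that makes at most $2M$ queries to $\mathcal O$ and reads at most $M$ entries of $(t_{ij})$. Its error is at most $0.02+2^{1-n}\le0.022$.

Our actual eavesdropper has no access to $(t_{ij})$. It chooses coins for $E$ and runs $E$, cut off at these query bounds, on each of the at most $10^M$ possible sequences of $t$-answers. Let $V$ consist of the transcript, these coins and all answers received from $\mathcal O$. Let $K$ be Bob's bit.

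The pair $(V,K)$ is generated without using either table of leaks, and the true output of $E$ is a function of $V$ and $(t_{ij})$. Claim 6 therefore gives
$$\mathrm{mmse}(K\mid V,(\ell_{ij}))\le\mathrm{mmse}(K\mid V,(t_{ij}))\le0.022.$$
The best guess from $V$ and $(\ell_{ij})$ errs with probability at most $0.044$. ◀

If $m=o(\sqrt n)$, the attack uses $2^{o(n)}$ queries. By item 1, a security reduction cannot violate privacy by running it polynomially many times.

## 5 Oblivious Transfer Reduces to IND-CDP with Disagreement

▶ **Theorem 10.** *Let ε > 0, $0<\mu\le d$ and $q\ge0$ be constants, and put*
$$\theta=d^2+2q+\min\{2dq,\ d-\mu\}.$$
*If $\mu^2>d^2\theta$, then every ε-IND-CDP $(\mu,q)$-protocol yields semi-honest OT. The same reduction obtains statistically secure OT from every ε-DP $(\mu,q)$-channel.*

**Proof.** Run the protocol on uniform inputs, and put $w=xyb$ and $w'=xya$. Alice's *share* is $x$ and Bob's is $yb$, so the product of the shares is $w$.

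Let $D$ be an efficiently decidable event in Bob's view. Split $D$ according to $(y,b)$ and apply privacy to each part. This gives
$$|\mathbb E[w\mathbf 1_D]|\le d\Pr[D]+\mathsf{negl}(k).\tag{5}$$
The same holds for $w'$ and events in Alice's view. In particular, $\mu\le\mathbb Ew\le d+o(1)$.

A *summary* of a view is the output of a polynomial-size circuit family whose range has constant size.

▶ **Claim 11.** *For a summary $S$, let $f=\mathbb E[w\mid S]$. If $S$ summarizes Bob's view, then $\mathbb Ef^2\le d^2+o(1)$. If it summarizes Alice's view, then $\mathbb Ef^2\le\theta+o(1)$.*

**Proof.** For Bob, applying (5) to each value of $S$ gives $\mathbb E(|f|-d)_+=o(1)$, which suffices.

For Alice, put $f'=\mathbb E[w'\mid S]$, $r=\Pr[a\ne b\mid S]$ and $\zeta=(|f'|-d)_+$. Then $\mathbb E\zeta=o(1)$, $\mathbb Er\le q$ and $|f-f'|\le2r$. Pointwise,
$$f^2-d^2\le(1+d)(|f|-d)_+\le(1+d)(2r+\zeta),$$
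$$f^2-df\le|f-d|\le2r+d-f'+2\zeta.$$
Take expectations, using $\mathbb Ef\le d+o(1)$ and $\mathbb Ef'\ge\mu$. The two inequalities give the two terms of the minimum. ◀

▶ **Claim 12.** *Let $Z$ be either party's view. For every polynomial size bound and constant $\eta>0$, there is a summary $S$ with the following property. Given $Z$, draw a sign $\tilde w$ with mean $\mathbb E[w\mid S]$. Then no circuit within the size bound distinguishes $(Z,w)$ from $(Z,\tilde w)$ with advantage above η.*

**Proof.** Start with a constant summary, and write $f=\mathbb E[w\mid S]$. The advantage of a circuit $D$ is $|\mathbb E[(w-f)\Delta]|$, where $\Delta=(D(Z,1)-D(Z,-1))/2$. If this exceeds η, append Δ to the summary. By Cauchy–Schwarz, the new conditional mean $f_1$ satisfies
$$\mathbb Ef_1^2-\mathbb Ef^2=\mathbb E(f_1-f)^2>\eta^2.$$
The process therefore stops within $\eta^{-2}$ steps. ◀

**The reduction.** Let $m$ be a large constant. A *block* consists of $2m$ independent runs, with the roles exchanged in half of them. Each party multiplies its shares from the block. In block $j$, this gives signs $A_j$ and $B_j$ whose product $E_j$ has mean $\nu=(\mathbb Ew)^{2m}$.

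First, Alice estimates $\mathbb Ew$ from $k$ local simulations, clips the estimate to $[\mu,d]$, and calls it $\tilde\mu$. She announces $n=\lceil\tilde\mu^{-2m}\rceil$. Then $n\le2\mu^{-2m}$ and, with overwhelming probability, $n\nu=1+O(d^{2m})+o(1)$. Next, the parties repeat the following attempt until it succeeds.

1. They generate $n$ blocks.
2. Alice chooses a uniform sign $A$ and sends $AA_1,\dots,AA_n$.
3. Bob announces success if all the values $(AA_j)B_j$ are equal. In that case he outputs their common value $B$, and Alice outputs $A$.

An attempt succeeds with probability at least $2^{-n}$. If $k$ attempts fail, which has negligible probability, the parties output independent uniform signs.

**Correctness.** Both outputs are uniform. Given $n$ and success, they differ with probability
$$\frac{(1-\nu)^n}{(1-\nu)^n+(1+\nu)^n}=\frac1{1+\exp(2)}+O(d^{2m})+o(1).$$
For large $m$ and $k$, this lies in $[0.1,0.15]$. The estimate also shows that announcing $n$ contributes only $O(d^{2m})+o(1)$ to the advantage in Theorem 1. We now fix $n$.

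**Security.** Fix a party and a distinguisher. Failed attempts are independent of the successful one, so we may ignore them. In the successful attempt, the party's view is computable from its views in the $2mn$ runs and its own output. That output is uniform and independent of the runs. We must therefore compare the party's views in the runs under the two events
$$\mathcal E_\sigma=\{E_1=\dots=E_n=\sigma\},\qquad\sigma=\pm1.$$

Replace the sign $w$ of each run by $\tilde w$ from Claim 12. This preserves $\Pr[\mathcal E_\sigma]$, which is at least $4^{-n}$ for large $m$. By a hybrid argument with the other runs hard-wired, the advantage changes by at most $2\cdot4^n\cdot2mn\eta$. The constant η is used only in the analysis, so this term can be made arbitrarily small.

After the replacement, the mean of $E_j$ given the party's views is a product $\Phi$ of $2m$ independent conditional means. The party plays each role $m$ times, so Claim 11 gives $\mathbb E\Phi^2\le(d^2\theta)^m+o(1)$.

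Given $E_j=\sigma$, the views in block $j$ have density $(1+\sigma\Phi)/(1+\sigma\nu)$ relative to their unconditional law. The Bhattacharyya coefficient of the two conditional laws is
$$\frac{\mathbb E\sqrt{1-\Phi^2}}{\sqrt{1-\nu^2}}\ge1-\mathbb E\Phi^2.$$
Blocks remain independent given $\mathcal E_\sigma$, so the coefficient for $n$ blocks is at least $1-n\mathbb E\Phi^2$. The statistical distance is consequently at most
$$\sqrt{2n\,\mathbb E\Phi^2}\le2\Big(\frac{d^2\theta}{\mu^2}\Big)^{m/2}+o(1).$$
For large $m$, the total advantage is below $c_0$, and Theorem 1 applies.

For a channel, take the summary to be the whole view, including the leak. Then (5) holds exactly and Claim 12 is unnecessary. ◀

▶ **Corollary 13.** *For constant parameters, an ε-IND-CDP $(\mu,q)$-protocol yields semi-honest OT if $\mu>d^2+2\min\{q,d\sqrt q\}$, or if $\mu=d$ and $q<q_\epsilon$. An ε-DP $(d,q_\epsilon)$-protocol exists unconditionally.*

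**Proof.** We have $d\sqrt\theta\le d\sqrt{d^2+4q}\le d^2+2\min\{q,d\sqrt q\}$. When $\mu=d$, the condition of Theorem 10 reads $d^2+2q<1$. The last statement follows from Proposition 4. ◀

## 6 Conclusion and Open Problems

### 6.1 Extension to Functionalities with an Embedded XOR

Suppose that a Boolean function restricts to XOR, up to relabeling, on a pair of adjacent inputs for each party. Restricting a protocol to those inputs preserves its privacy, accuracy and agreement. As in [3], Theorem 10 and the implications in Corollary 13 therefore hold for every such function. Since XOR itself belongs to this class, Theorem 5 limits any channel reduction that works for the whole class.

### 6.2 Open Problems

**The exact threshold.** Our bounds for channel reductions meet at $q=0$ and at optimal accuracy. In between, they determine the excess over $d^2$ only up to an absolute constant, which we have not optimized. In particular, they separate the threshold from $\mu_{\rm stat}$ only for small ε. Is there a gap for every ε? Do key agreement and OT have exactly the same threshold?

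**Oracle access with many calls.** Theorem 5 allows any number of calls, but the attack in Theorem 9 is useful only when $m^2$ is small compared with $n$. Can the enumeration of all $t$-answers be replaced by an attack with polynomially many queries?
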